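# Bernoulli Graph Bounds from a Single Gibbs Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random graph on a finite vertex set can be coupled between two graphs with independent edges, whose edge probabilities are lower and upper bounds on its full conditional edge probabilities. We give a short proof of this theorem of Butts (2011), valid for any distribution and any support. One draws a graph from the model and resamples each edge variable once. Resampling preserves the distribution, and each new value lies between the two bounds. The proof needs no partial conditionals, averaging inequality, factorization of the joint distribution, or Markov chain convergence. The bounds for monotone statistics follow at once. We also recover the particular sequential coupling used by Butts, in a separate corollary for which no saving in length is claimed.

*Keywords:* random graphs, Bernoulli graphs, stochastic domination, coupling, Gibbs sampler

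## 1 Introduction

Network models with dependent edges are hard to analyze, while models with independent edges (Bernoulli graphs) are comparatively tractable. Butts (2011, Theorem 1) connects the two. Suppose that the probability of each edge, given the rest of the graph, always lies between a fixed lower and a fixed upper value. Then the graph can be coupled so that it contains the Bernoulli graph built from the lower values and is contained in the one built from the upper values.

There are two standard routes to this conclusion. The first, and the simpler, is that of Butts; see also Russo (1982) and Liggett et al. (1997, Lemma 1.1). It builds the graph from nothing, one edge at a time. This requires introducing the probability of each edge given only its predecessors, bounding that probability by averaging over the later edges, and checking by the chain rule that the result has the right distribution. The second route goes through the more general comparison theorem of Holley (1974), as presented by Georgii et al. (2001, Theorem 4.8). It runs ordered Gibbs samplers and passes to the limit, which requires irreducibility and a convergence theorem.

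Here we begin with a graph that already has the right distribution and overwrite each edge variable once. The only probabilities involved are those in the hypothesis, and there is no limit to take.

The ingredients are familiar. The update is the Gibbs step (Geman and Geman, 1984), and its use for comparing measures goes back to Holley. That extreme values of the driving uniform variable settle an update regardless of the current state underlies the work of Häggström and Steif (2000). The closest constructions we know are those of Butts (2018, Section 2.2), who encloses a Gibbs sampler between two bounding chains to obtain perfect samples, and Winstein (2026, Lemma 5.1), who resamples one coordinate to characterize optimal couplings. Our contribution is the observation that a single sweep from equilibrium proves the bounding theorem. We know of no earlier proof written this way, although it may be folklore.

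### 1.1 Concepts and Notation

Fix a finite vertex set, and number its edge variables $e=1,\dots,m$. These may be all the cells of the adjacency matrix in lexical order, as in Butts's general statement, or the unordered vertex pairs, as in his undirected examples. A graph is then a vector $y\in\{0,1\}^m$, and $y\subseteq y'$ means that $y_e\le y'_e$ for all $e$. We write $y_e^+$ and $y_e^-$ for $y$ with entry $e$ set to 1 and to 0, respectively, and $\mathbb I$ for an indicator. A *Bernoulli graph* is a random graph with independent entries.

### 1.2 General Random Graphs and Their Full Conditionals

Let $\pi$ be any probability mass function (pmf) on $\{0,1\}^m$, with support $\mathcal Y$. This covers every exponential family random graph model, $\pi(y)\propto\exp(\theta^Tt(y,X))\,\mathbb I\{y\in\mathcal Y\}$, whatever its statistics, covariates, or support constraints. For $y\in\mathcal Y$, the *full conditional* probability of edge $e$ is

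$$
p_e(y)=\frac{\pi(y_e^+)}{\pi(y_e^+)+\pi(y_e^-)}. \tag{1}
$$

The denominator is positive, and the value does not depend on $y_e$. Throughout, $\Lambda,\Psi\in[0,1]^m$ are any vectors satisfying

$$
\Lambda_e\le p_e(y)\le\Psi_e\qquad\text{for all } e \text{ and all } y\in\mathcal Y. \tag{2}
$$

## 2 Bernoulli Graph Bounds by Resampling

Let $R_1,\dots,R_m$ be independent and uniform on $[0,1)$, and put

$$
L_e=\mathbb I\{R_e<\Lambda_e\},\qquad U_e=\mathbb I\{R_e<\Psi_e\}.
$$

Thus $L$ and $U$ are Bernoulli graphs with parameters $\Lambda$ and $\Psi$. Draw a graph from $\pi$, independently of $R$. For $e=1,\dots,m$ in turn, overwrite entry $e$ of the current graph $z$ by

$$
\mathbb I\{R_e<p_e(z)\}. \tag{3}
$$

By Equation 1, this never selects a graph of probability zero, so every step is defined. Call the final graph $Y$.

**Theorem 1.** *Let $\pi$ be any pmf on $\{0,1\}^m$, and let $\Lambda,\Psi$ satisfy Equation 2. Then $Y$ has pmf $\pi$, and $L\subseteq Y\subseteq U$ in every realization.*

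*Proof.* Each step preserves $\pi$. Indeed, $R_e$ is independent of the graph entering step $e$. If that graph has pmf $\pi$, the step therefore produces $y\in\mathcal Y$ with probability

$$
\underbrace{\big[\pi(y_e^+)+\pi(y_e^-)\big]}_{\text{the other entries agree with } y}\ \cdot\ \underbrace{\frac{\pi(y)}{\pi(y_e^+)+\pi(y_e^-)}}_{\text{the new entry is } y_e}\ =\ \pi(y).
$$

Entry $e$ is overwritten only at step $e$, by comparing $R_e$ with a threshold in $[\Lambda_e,\Psi_e]$. Hence $L_e\le Y_e\le U_e$. $\square$

This is the whole proof of the bounding theorem. Its distributional consequence (Butts, 2011, Corollary 1) is immediate.

**Corollary 1.** *Assume Equation 2, and let $f:\{0,1\}^m\to\mathbb R$ be increasing in $\subseteq$. Then, for every $x$,*

$$
\Pr(f(L)\le x)\ \ge\ \Pr(f(Y)\le x)\ \ge\ \Pr(f(U)\le x),
$$

*and $\mathbf Ef(L)\le\mathbf Ef(Y)\le\mathbf Ef(U)$. All inequalities are reversed for decreasing $f$.*

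*Proof.* For increasing $f$, Theorem 1 gives $f(L)\le f(Y)\le f(U)$ in every realization. For decreasing $f$, apply this to $-f$ to get the opposite order. $\square$

Butts words his theorem in terms of one particular coupling, and that wording also follows from Theorem 1. Write $y_{<e}=(y_1,\dots,y_{e-1})$. For each prefix of positive probability, define the *partial conditional*

$$
\Gamma_e(y_{<e})=\Pr(Y_e=1\mid Y_{<e}=y_{<e}),
$$

which depends only on $\pi$. His graph is given recursively by $\tilde Y_e=\mathbb I\{R_e<\Gamma_e(\tilde Y_{<e})\}$. This rule never selects a prefix of probability zero, so it too is well defined.

**Corollary 2.** *Assume Equation 2. Then $\tilde Y$ has pmf $\pi$, and $L\subseteq\tilde Y\subseteq U$ for every realization of $R$.*

*Proof.* The entries $Y_{<e}$ are settled before step $e$, so they are independent of $R_e$, and hence of $L_e$ and $U_e$. Taking expectations in $L_e\le Y_e\le U_e$ given $Y_{<e}=y_{<e}$ yields

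$$
\Lambda_e\le\Gamma_e(y_{<e})\le\Psi_e. \tag{4}
$$

Thus $L_e\le\tilde Y_e\le U_e$. By the independence of the $R_e$, for $y\in\mathcal Y$ we have

$$
\Pr(\tilde Y=y)=\prod_{e=1}^m\Pr(Y_e=y_e\mid Y_{<e}=y_{<e})=\pi(y).\qquad\square
$$

The scope of the simplification should be stated plainly. The sequential proof rests on three facts: Equation 4, the chain rule, and the comparison of thresholds. Our proof of Theorem 1 keeps the last of these and replaces the first two, together with the partial conditionals themselves, by one cancellation. It yields the same three distributions and the same almost sure inclusions, which is all that Corollary 1 and Butts's applications use. If one insists on the particular graph $\tilde Y$, the partial conditionals return, since they define it and its inclusions are equivalent to Equation 4. We do not claim that reaching Corollary 2 through Theorem 1 is shorter than proving it directly.

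The two couplings do differ. If $\pi$ is uniform on $\{00,11\}$, then $\tilde Y_1=\tilde Y_2=\mathbb I\{R_1<1/2\}$, whereas the sweep never changes its initial draw and $Y$ is independent of $R$. This example also shows that the sweep need not converge to $\pi$ from other starting distributions. Nor must the initial draw be computable in practice, since the proof uses only its existence.

## 3 Sample Applications

We give two brief illustrations. The first shows how the theorem is applied, and the second shows what else the proof covers.

### 3.1 Triadic Clustering

Following Butts (2011, Section 3.1), consider simple undirected graphs on $N\ge3$ vertices with

$$
\pi(y)\propto\exp\big(\theta_1t_1(y)+3\theta_2t_2(y)/N\big),
$$

where $t_1$ counts edges, $t_2$ counts triangles, and $\theta_2\ge0$. If the endpoints of $e$ have $s_e(y)$ common neighbors, then

$$
p_e(y)=\operatorname{logit}^{-1}\big(\theta_1+3\theta_2s_e(y)/N\big).
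$$

Since $0\le s_e(y)\le N-2$, Equation 2 holds with $\Lambda_e=\operatorname{logit}^{-1}(\theta_1)$ and $\Psi_e=\operatorname{logit}^{-1}(\theta_1+3\theta_2)$, and $\Psi_e\le\exp(3\theta_2)\Lambda_e$. Choosing $\theta_1=\log[\beta/(N-1-\beta)]$ with $0<\beta<N-1$ gives $\Lambda_e=\beta/(N-1)$. By Corollary 1, the expected mean degree lies between $\beta$ and $\beta\exp(3\theta_2)$.

### 3.2 Models Defined by Updating Rules

Suppose that a model is specified by tie formation probabilities $q_e:\{0,1\}^m\to[\Lambda_e,\Psi_e]$, which need not be the full conditionals of any joint distribution. Let $\pi$ be any stationary pmf of the complete sweep in which $q_e$ replaces $p_e$ in Equation 3. Start that sweep from $\pi$. Its output has pmf $\pi$ by assumption, and the last two sentences of the proof of Theorem 1 apply unchanged. The output therefore lies between $L$ and $U$, and the inequalities of Corollary 1 hold, without any calculation of the conditionals of $\pi$.

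## 4 Conclusion

For a random graph on a finite vertex set, bounds on the full conditional edge probabilities give Bernoulli graph bounds for two reasons. Resampling an edge variable leaves the model unchanged, and the resampled value is enclosed by two coin flips that ignore the rest of the graph. Once every edge variable has been resampled, the whole graph is enclosed.
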